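# Covariance Estimation with One-Bit Quantizers on Heavy-Tailed Data: Optimal and Tuning-Free Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Large sensor arrays often estimate a covariance matrix from samples whose entries have passed through one-bit comparators. Unknown signal scales and unbounded data are the main obstacles. Existing estimators for general distributions use two bits per entry, need side information about the scales, and lose logarithmic factors against the unquantized rate.

We show that all three costs are avoidable. We propose a quantizer, *OctaSign*, that makes one comparison per entry and takes only the sample size as input. Suppose the data lie in $\mathbb R^p$, satisfy an $L^q$–$L^2$ moment equivalence for some $q>4$, and have effective rank at most $r$ and covariance norm in $[1/\Lambda,\Lambda]$. We prove that
$$\Theta\left(\frac{r+\log(1/\delta)}{\varepsilon^2}+\log\log(p\Lambda)\right)$$
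samples are necessary and sufficient for relative operator norm error $\varepsilon$ with probability $1-\delta$. The first term is the unquantized complexity. For sub-Gaussian data, a closed-form decoder attains the optimal expected error. We also prove that a logarithmic loss is unavoidable if the thresholds are chosen in advance or if $q=4$.

## 1 Introduction

Covariance estimation underlies principal component analysis, regression and array processing. Its difficulty is governed by the effective rank $r=\operatorname{tr}\Sigma/\|\Sigma\|$. From $n\ge r$ Gaussian samples, the sample covariance has expected error of order $\|\Sigma\|\sqrt{r/n}$ [KL17]. Robust estimators attain this rate, with Gaussian-type confidence bounds, under an $L^4$–$L^2$ moment equivalence [AZ26, OR24].

Less is known when each entry is coarsely quantized. Dirksen, Maly and Rauhut [DMR22] compare every entry of a sub-Gaussian vector with two uniform random thresholds, called dithers. Their error scales as $\sqrt{p/n}$ up to logarithms, and the dithering range must be tuned to the largest variance. Dirksen and Maly [DM24] and Chen and Ng [CN25] remove the tuning and replace $p$ by $r$. However, both compute their ranges from *unquantized* samples, use two bits per entry, and retain logarithmic factors. Under fourth moments, truncation followed by uniform dithering gives an entrywise rate of only $n^{-1/4}$ [CWNW23]. Recent work treats Gaussian Toeplitz covariances [CC26] and mean estimation [AC26, LS25, LS26]. These results leave open whether a constant number of bits per entry can match the unquantized covariance rate.

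**Contributions.** We answer this question and determine the sample complexity up to constants.

- With one bit per entry and no side information, we obtain error $O(\|\Sigma\|\sqrt{(r+\log(2/\delta))/n})$ for every $q>4$ (Theorem 1). For sub-Gaussian data, a plain average has expected error $O(\|\Sigma\|\sqrt{r/n})$ (Theorem 2).
- The dimension enters only through an additive $\log\log p$ in the sample size. This term is necessary, even for rank-one Gaussians whose covariance norm lies in $[1/2,2]$ (Theorem 3).
- Thresholds chosen in advance multiply the sample size by $\Omega(\log(p/r))$ at small $\varepsilon$ (Theorem 4). Having only four moments multiplies it by $\Omega(\log(1/\varepsilon))$ (Theorem 5).

Appendix A compares our guarantees with the closest earlier ones.

## 2 Problem Setup

Let $X_1,\dots,X_n$ be independent copies of a centered vector $X\in\mathbb R^p$ with covariance $\Sigma\ne0$. We write $X_{ti}$ for entry $i$ of sample $t$, and drop $t$ for a generic sample. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Put $\sigma_i^2=\Sigma_{ii}$ and $r=\operatorname{tr}\Sigma/\|\Sigma\|$.

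1\) *One-bit measurements.* Each entry is observed once, through the bit $\operatorname{sign}(X_{ti}-\tau_{ti})$, where $\operatorname{sign}(0)=1$. We say that $x$ *passes* a threshold $\tau\ne0$ if $x\ge\tau>0$ or $x<\tau<0$. The bit reveals whether this happened.

2\) *Adaptivity.* A protocol has a random seed that is independent of the data. It is *sequential* if each threshold is a function of the seed and earlier bits. It is *non-adaptive* if thresholds depend on the seed alone. The decoder sees only the seed and the bits.

3\) *Unknown scales.* Nothing about $\Sigma$ is given to our algorithms. Their guarantees involve
$$\ell=\log\log\big(16p\max\{\|\Sigma\|,\|\Sigma\|^{-1}\}\big)\ge1 .$$

A protocol is *$(\varepsilon,\delta)$-accurate* on a class if $\mathbb P\{\|\widehat\Sigma-\Sigma\|\le\varepsilon\|\Sigma\|\}\ge1-\delta$ for every distribution in the class.

## 3 Algorithms

**OctaSign.** The quantizer runs separately on each coordinate, with independent coins. It first looks for the exponent of $\sigma_i$ using the rule below. Let
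$$w(j)=\frac1{(|j|+1)(|j|+2)},\qquad\text{so that}\qquad\sum_{j\in\mathbb Z}w(j)=\frac32 .$$

> **Search$(g)$.** Give each $j\in\mathbb Z$ the weight $w(j)$. Repeat $\lfloor n/(8g^3)\rfloor$ times:
>
> 1. Let $j$ be the smallest integer such that $(-\infty,j]$ carries at least half of the weight. Append $j$ to the coordinate's list.
> 2. Compare the next $g$ samples with $2^j$ and the following $g$ with $-2^j$.
> 3. If any sample passes, vote *up* and halve the weights on $(-\infty,j]$. Otherwise, vote *down* and halve the weights on $[j,\infty)$.

This is noisy bisection by multiplicative weights [BZ74]. As in [GP24], we use the fact that a fraction of its queries are good. One-bit votes on whether any value exceeds a power-of-two range are used for gradient compression in [XS22].

**Algorithm 1: OctaSign on coordinate $i$.** *Input:* $n\ge8$.

1. *Calibration.* Run Search$(g)$ for every integer $g\ge1$ with $8g^3\le n$, appending to one common list. This uses at most $\sum_g n/(4g^2)<n/2$ samples.
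2. *Dithering.* For each of the last $m=\lceil n/2\rceil$ samples, independently:
   - Draw a uniform entry $j_0$ of the list.
   - Draw $\Delta\in\{-n,\dots,n\}$ with probability proportional to $w(\Delta)$, and set $J=j_0+\Delta$.
   - Draw $\tau_{ti}$ uniformly from the octave $\{\tau:2^J\le|\tau|<2^{J+1}\}$, and make the comparison.

Given the list, let $\pi_i$ be the law of $J$. The threshold has density $f_i(\tau)=\pi_i(j)/2^{j+1}$ on octave $j$. For each of the last $m$ samples, the decoder forms
$$Y_{ti}=\frac{\operatorname{sign}(\tau_{ti})\,\mathbf 1\{X_{ti}\text{ passes }\tau_{ti}\}}{f_i(\tau_{ti})},\qquad Z_{ti}=2\tau_{ti}Y_{ti}.$$
These estimate $X_{ti}$ and $X_{ti}^2$ from the same bit. Let $W_t$ be the matrix $Y_tY_t^\top$ with its diagonal replaced by $(Z_{ti})_i$.

**Remark 1.** Random thresholds on geometrically growing intervals also appear in scalar mean estimation [LS25, LS26]. Our estimates need only a *lower* bound on $f_i$. Hence we never select a scale: it suffices that a constant fraction of the list is right.

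**OctaSign-Avg.** Output $\overline\Sigma=\frac1m\sum_tW_t$.

**OctaSign-MoM.** This decoder applies median-of-means to quadratic forms, as in [MZ20]. The median of $k$ numbers means the $(\lfloor k/2\rfloor+1)$-th smallest.

**Algorithm 2: OctaSign-MoM.** *Input:* $\delta\in(0,1)$. Set $k_0=\lceil32\log(6/\delta)\rceil$.

1. For each $k\in\{k_0,2k_0,4k_0,\dots\}$ with $k\le m$, let $S_1,\dots,S_k$ be the averages of $W_t$ over disjoint blocks of size $\lfloor m/k\rfloor$. Let $\widehat\Sigma_k$ be a symmetric matrix minimizing
$$\Phi_k(S)=\sup_{\|v\|=1}\operatorname*{median}_{j\le k}|v^\top(S_j-S)v|.$$
2. Let $\widehat T$ be the median of the traces of the $k_0$ block averages.
3. Output $\widehat\Sigma=\widehat\Sigma_k$ for the first $k$ with $k\|\widehat\Sigma_k\|\ge\widehat T$. Output zero if there is none.

The minimizers exist because $\Phi_k$ is continuous and coercive.

## 4 Main Results

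We work under one of two standard assumptions.

**Assumption 1 (Moment equivalence).** There are $q>4$ and $\kappa\ge1$ such that $\|\langle X,v\rangle\|_{L^q}\le\kappa\|\langle X,v\rangle\|_{L^2}$ for all $v$.

**Assumption 2 (Sub-Gaussianity).** There is $K$ such that $\|\langle X,v\rangle\|_{\psi_2}\le K\|\langle X,v\rangle\|_{L^2}$ for all $v$.

In upper bounds, the positive constants $C,c$ and those hidden in $\lesssim$ depend only on $(q,\kappa)$ or on $K$. In lower bounds they are absolute.

We first show that calibration succeeds on almost all of the variance. We then show that $Y$ is $X$ plus well-behaved noise, and deduce the error bounds. All proofs are in Appendix B.

### 4.1 OctaSign

For the analysis, fix
$$g=\lceil8\kappa^4\rceil,\qquad a=\lceil\log_4(128g)\rceil,\qquad Q=\lfloor n/(8g^3)\rfloor.$$

**Definition 1.** Coordinate $i$ is *calibrated* if $\sigma_i>0$ and at least $Q/10$ entries of its list are within $a$ of $\lfloor\log_2\sigma_i\rfloor$.

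**Proposition 1.** Suppose Assumption 1 holds and $n\ge C(r+\ell)$. Then
$$\mathbb E\sum_{i\text{ not calibrated}}\sigma_i^2\le e^{-cn}\|\Sigma\|.$$

The dimension may be doubly exponential in $n$, so many coordinates can fail. The next result absorbs them into a small remainder.

**Proposition 2.** Under the same hypotheses, condition on the calibration stage. Then $Y=X+N+R$, where, with $\rho=\sum_i\|R_i\|_{L^4}^2$:

(a) Given $X$, the $N_i$ are independent and centered. If $i$ is calibrated, then $|N_i|\le C\sigma_i(1+|X_i|/\sigma_i)^{q/4}$. Otherwise $N_i=0$.

(b) $\|\mathbb EW-\Sigma\|\le4\sqrt{\rho\|\Sigma\|}+\rho$ and $|\mathbb EZ_i-\sigma_i^2|\le2\sigma_i\|R_i\|_{L^4}$.

(c) Averaged over the calibration stage, $\mathbb E\rho\le e^{-cn}\|\Sigma\|$.

### 4.2 OctaSign-MoM and OctaSign-Avg

**Theorem 1.** Suppose Assumption 1 holds and $n\ge C(r+\log(2/\delta)+\ell)$. With probability at least $1-\delta$,
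$$\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{\frac{r+\log(2/\delta)}n}.$$

**Theorem 2.** Suppose Assumption 2 holds and $n\ge C(r+\ell)$. Then
$$\mathbb E\|\overline\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{r/n}.$$

**Remark 2.** (1) Neither decoder uses $q,\kappa,K,r$ or any variance. (2) OctaSign-Avg is explicit, whereas we do not know how to minimize $\Phi_k$ in polynomial time. The unquantized estimators of [AZ26, OR24] have the same limitation.

### 4.3 Lower Bounds

Throughout this subsection, $0<\varepsilon\le1/12$ and $0<\delta\le1/8$.

**Theorem 3.** Let $1\le r_0\le p$ and $\Lambda\ge2$. Suppose a sequential protocol is $(\varepsilon,\delta)$-accurate on centered Gaussians with $r\le r_0$ and $\|\Sigma\|\in[1/\Lambda,\Lambda]$. Then
$$n\ge c\left(\frac{r_0+\log(1/\delta)}{\varepsilon^2}+\log\log(16p\Lambda)\right).\tag{1}$$

Theorems 1 and 3 together give the following.

**Corollary 1.** Fix $q>4$ and $\kappa\ge\|\mathcal N(0,1)\|_{L^q}$. Consider the distributions satisfying Assumption 1 with $r\le r_0$ and $\|\Sigma\|\in[1/\Lambda,\Lambda]$. Their one-bit sample complexity equals the right side of (1), up to factors depending only on $(q,\kappa)$.

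**Theorem 4 (Necessity of adaptivity).** There is an absolute $K$ with the following property. Let $r_0\ge4$, $p\ge16r_0$ and $\varepsilon\le1/(16\sqrt{r_0})$. Suppose a non-adaptive protocol is $(\varepsilon,\delta)$-accurate on distributions satisfying Assumption 2 with $r\le r_0$ and $\|\Sigma\|\in[1,2]$. Then
$$n\ge c\,r_0\log(p/r_0)/\varepsilon^2.$$

**Theorem 5 (Necessity of $q>4$).** Let $p=1$. Suppose a sequential protocol is $(\varepsilon,\delta)$-accurate on centered distributions with $\|X\|_{L^4}\le2\|X\|_{L^2}$ and variance in $[1,2]$. Then
$$n\ge c\log(1/\varepsilon)\log(1/\delta)/\varepsilon^2.$$

**Remark 3.** Without quantization, four moments suffice and there is no dependence on $p$ [AZ26, OR24]. Theorem 5 is the analogue of the logarithmic penalty for one-bit mean estimation under finite variance [LS26].

## Appendix A. Comparisons with [DMR22, DM24, CN25]

| | [DMR22], dithered | [DM24], [CN25] | OctaSign |
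|---|---|---|---|
| Bits per entry | 2 | 2 | 1 |
| Source of the scale | Prior knowledge | Unquantized samples | Earlier bits |
| Tails | Sub-Gaussian | Sub-Gaussian | Any $q>4$ |
| Leading relative error | $\sqrt{p/n}$, times logarithms | $\sqrt{r/n}$, times logarithms | $\sqrt{r/n}$ |
| Decoder needs the dither seed | No | No | Yes |

## Appendix B. Proofs

Since $\ell\ge1$, the hypothesis $n\ge C(r+\ell)$ lets us take $n$ larger than any constant. It also gives $\operatorname{tr}\Sigma\le n\|\Sigma\|$.

### B.1 Algorithm 1

**Proof of Proposition 1.** Fix a coordinate with $\sigma=\sigma_i>0$, put $j^*=\lfloor\log_2\sigma\rfloor$, and consider the $Q$ rounds of Search$(g)$. A round with query $j$ is *near* if $|j-j^*|\le a$. It is *wrong* if $j<j^*-a$ and it votes down, or if $j>j^*+a$ and it votes up.

If $j<j^*-a$, then $2^j\le\sigma/2$. The Paley–Zygmund inequality gives $\mathbb P\{|X_i|>\sigma/2\}\ge9/(16\kappa^4)$. So a down vote has probability at most $e^{-9g/(16\kappa^4)}\le1/64$.

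If $j>j^*+a$, then $2^j>2^a\sigma$. By Chebyshev's inequality, an up vote has probability at most $2g4^{-a}\le1/64$.

Both bounds hold conditionally on the past. Hence the number $F$ of wrong rounds satisfies
$$\mathbb P\{F\ge Q/5\}\le e^{-Q/5}\,\mathbb Ee^F\le e^{-Q/5+Q(e-1)/64}\le e^{-Q/6}.$$

Let $H$ be the number of near rounds. Every round multiplies the total weight by at most $3/4$. The weight of $j^*$ is halved only in near or wrong rounds. Thus $w(j^*)2^{-H-F}\le\frac32(3/4)^Q$, which gives
$$H+F\ge0.41Q-2\log_2(|j^*|+2)-1 .$$

Put $A=2^{Q/40}$. If $|\log_2\sigma|\le A$ and $Q\ge100$, the right side is at least $0.31Q$. Such a coordinate is calibrated with probability at least $1-e^{-Q/6}$.

Write $\Lambda=\max\{\|\Sigma\|,\|\Sigma\|^{-1}\}$. Since $Q\ge cn$ and $n\ge C\ell$, we have $A\ge n+\log_2(p\Lambda)$. So no $\sigma_i$ exceeds $2^A$. The coordinates with $\sigma_i<2^{-A}$ have total variance at most $p4^{-A}\le4^{-n}\|\Sigma\|$. The expectation in question is therefore at most $(ne^{-Q/6}+4^{-n})\|\Sigma\|$. ∎

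**Proof of Proposition 2.** Let $\bar X_i=\mathbb E[Y_i\mid X]$ and $\bar Z_i=\mathbb E[Z_i\mid X]$. With $I=[0,|X_i|]\cap\{f_i>0\}$,
$$\bar X_i=\operatorname{sign}(X_i)\int_I d\tau,\qquad\bar Z_i=\int_I2\tau\,d\tau.$$
Consequently $|\bar X_i|\le|X_i|$, and
$$X_i^2-\bar Z_i\ \text{ and }\ X_i^2-\bar X_i^2\ \text{ both lie in }\ [0,\,2|X_i||X_i-\bar X_i|].\tag{2}$$

Set $N_i=Y_i-\bar X_i$ on calibrated coordinates and $N_i=0$ elsewhere. Set $R=Y-X-N$. Given $X$, the $N_i$ are independent and centered, and $\bar X-X=\mathbb E[R\mid X]$.

*Part (a).* The list has at most $n$ entries, so every positive $\pi_i(j)$ is at least $2w(n)/(3n)\ge1/(9n^3)$. If $Y_i\ne0$, then $2^J\le|X_i|$ and $|Y_i|=2^{J+1}/\pi_i(J)$. Hence every coordinate satisfies
$$|Y_i|\le18n^3|X_i|.\tag{3}$$

Now let $i$ be calibrated, with $j^*=\lfloor\log_2\sigma_i\rfloor$. A constant fraction of its list is within $a$ of $j^*$, so
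$$\pi_i(j)\ge c(1+|j-j^*|)^{-2}\qquad\text{whenever }|j-j^*|\le n-a.\tag{4}$$
Any other $j$ in the support has $|j-j^*|\ge n/2$ and $\pi_i(j)\ge1/(9n^3)$. Thus $\pi_i(j)\ge c(1+|j-j^*|)^{-3}$ on the whole support.

With $u=J-j^*$, we obtain $|Y_i|\lesssim\sigma_i2^u(1+|u|)^3$. For $u\le0$ this is $O(\sigma_i)$. For $u>0$ it is $O(\sigma_i2^{uq/4})$, because $q>4$. Finally, $2^u\le2|X_i|/\sigma_i$ whenever $Y_i\ne0$. This proves (a).

*Part (b).* Jensen's inequality gives $\|\bar X_i-X_i\|_{L^2}\le\|R_i\|_{L^4}$. The bound on $\mathbb EZ_i$ then follows from (2). By conditional independence,
$$\mathbb EW=\mathbb E\bar X\bar X^\top+\operatorname{diag}\big(\mathbb E(\bar Z_i-\bar X_i^2)\big).$$
Since $\mathbb E\|\bar X-X\|^2\le\rho$, the first term is within $2\sqrt{\rho\|\Sigma\|}+\rho$ of $\Sigma$. By (2), the second has norm at most $2\sqrt{\rho\|\Sigma\|}$.

*Part (c).* For calibrated $i$, (4) shows that $f_i>0$ on $\sigma_i2^{-n/2}\le|\tau|\le\sigma_i2^{n/2}$. So
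$$|R_i|=|\bar X_i-X_i|\le\sigma_i2^{-n/2}+\sigma_i(|X_i|/\sigma_i)^{q/4}\,2^{-(q/4-1)n/2}.$$
It follows that $\|R_i\|_{L^4}\lesssim\sigma_ie^{-cn}$. For the other coordinates, (3) gives $\|R_i\|_{L^4}\lesssim n^3\sigma_i$. Sum the squares and apply Proposition 1. Polynomial factors in $n$ are absorbed by decreasing $c$. ∎

We record a consequence for later use. Let $y_i=\|X_i\|_{L^4}^2+\|Y_i\|_{L^4}^2$. Part (a) gives $\|N_i\|_{L^4}\lesssim\sigma_i$. Also $0\le Z_i\le2|X_iY_i|\le X_i^2+Y_i^2$. Therefore
$$\|Z_i\|_{L^2}\le y_i,\quad\|Z_i-Y_i^2\|_{L^2}\le y_i,\quad\max_iy_i\lesssim\|\Sigma\|+\rho,\quad\sum_iy_i\lesssim\operatorname{tr}\Sigma+\rho.\tag{5}$$

### B.2 The decoders

The next lemma applies Gaussian smoothing [CG17] and a PAC-Bayesian counting argument [OR24] to block averages. It needs no moment equivalence for $Y$, which could fail on uncalibrated coordinates.

**Lemma 1.** Let $W_1,\dots,W_m$ be i.i.d. symmetric matrices, let $k\le m$, and put $\beta=k/32$. For a unit vector $v$, let $\mu_v$ be the law of two independent $\mathcal N(v,I/\beta)$ vectors $(\theta,\nu)$. Suppose $\mathbb E_{\mu_v}\mathbb E(\theta^\top W\nu)^2\le s^2$ for all unit $v$, where $s>0$. Then, with probability at least $1-e^{-k/32}$,
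$$\|\widehat\Sigma_k-\mathbb EW\|\le12s/\sqrt{\lfloor m/k\rfloor}.$$

*Proof.* Set $\gamma=6s/\sqrt{\lfloor m/k\rfloor}$, $A_j=S_j-\mathbb EW$ and $\phi_j(\theta,\nu)=\mathbf 1\{|\theta^\top A_j\nu|>\gamma\}$. Chebyshev's inequality gives $\mathbb E_{\mu_v}\mathbb E\phi_1\le1/36$.

Let $\mu_0$ be the centered version of $\mu_v$, so that $\mathrm{KL}(\mu_v\|\mu_0)=\beta$. The random variable
$$\mathbb E_{\mu_0}\exp\Big(\sum_j\phi_j-k\log\mathbb Ee^{\phi_1}\Big)$$
has mean one. It is therefore at most $e^{k/32}$ with probability at least $1-e^{-k/32}$.

On this event, apply the Donsker–Varadhan inequality together with $\log\mathbb Ee^{\phi_1}\le(e-1)\mathbb E\phi_1$. Simultaneously for all unit $v$,
$$\sum_j\mathbb E_{\mu_v}\phi_j\le\frac{(e-1)k}{36}+\frac k{32}+\frac k{32}<\frac k8.$$

Suppose $|v^\top A_jv|>\gamma$. The variable $\theta^\top A_jv$ is symmetric about $v^\top A_jv$, so its absolute value exceeds $\gamma$ with probability at least $1/2$. Given $\theta$, the variable $\theta^\top A_j\nu$ is symmetric about $\theta^\top A_jv$. Hence $\mathbb E_{\mu_v}\phi_j\ge1/4$.

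For every $v$, fewer than $k/2$ blocks can therefore have $|v^\top A_jv|>\gamma$. So $\Phi_k(\widehat\Sigma_k)\le\Phi_k(\mathbb EW)\le\gamma$. Two strict majorities of blocks intersect, which gives $|v^\top(\widehat\Sigma_k-\mathbb EW)v|\le2\gamma$ for all unit $v$. ∎

**Proof of Theorem 1.** By Proposition 2(c), $\rho\le\|\Sigma\|/n$ except with probability $ne^{-cn}\le\delta/3$. Condition on such a calibration. Then $\|\mathbb EW-\Sigma\|\le5\|\Sigma\|/\sqrt n$.

*Fixed $k$.* For a unit vector $v$, conditional independence and centering give
$$\mathbb E\langle N,v\rangle^4\le3\Big(\sum_iv_i^2\|N_i\|_{L^4}^2\Big)^2\lesssim\|\Sigma\|^2.$$
Also $\|\langle R,v\rangle\|_{L^4}^2\le\rho$. Hence $\|\langle Y,v\rangle\|_{L^4}^2\lesssim\|\Sigma\|$. Write
$$\theta^\top W\nu=\langle Y,\theta\rangle\langle Y,\nu\rangle+\sum_i\theta_i\nu_i(Z_i-Y_i^2).$$
Under $\mu_v$, the first term has conditional second moment $(\langle Y,v\rangle^2+\|Y\|^2/\beta)^2$, and $\|\theta_i\nu_i\|_{L^2}=v_i^2+1/\beta$. Minkowski's inequality and (5) give
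$$\|\theta^\top W\nu\|_{L^2}\le\|\langle Y,v\rangle\|_{L^4}^2+\max_iy_i+\frac2\beta\sum_iy_i\lesssim\|\Sigma\|\Big(1+\frac rk\Big).$$

Apply Lemma 1 at every grid point. The failure probabilities sum to at most $\sum_{h\ge0}(\delta/6)^{2^h}\le\delta/3$. Outside this event, every grid point satisfies
$$\|\widehat\Sigma_k-\Sigma\|\le C_1\|\Sigma\|(1+r/k)\sqrt{k/n}.\tag{6}$$

*The trace.* By (5) and Proposition 2(b),
$$\|\operatorname{tr}W\|_{L^2}\lesssim\operatorname{tr}\Sigma,\qquad|\mathbb E\operatorname{tr}W-\operatorname{tr}\Sigma|\le2\operatorname{tr}\Sigma/\sqrt n.$$
Since $n\ge Ck_0$, each of the $k_0$ block traces lies in $[\frac12,\frac32]\operatorname{tr}\Sigma$ with probability at least $3/4$. By Hoeffding's inequality, so does $\widehat T$, except with probability $e^{-k_0/8}\le\delta/3$.

*Selection.* Let $k_1$ be the first grid point that is at least $3r$. Then $k_1\le\max\{k_0,6r\}$. Our hypothesis on $n$ ensures $k_1\le m$ and $C_1\sqrt{k_1/n}\le1/10$.

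By (6), $k_1\|\widehat\Sigma_{k_1}\|\ge3r\|\Sigma\|/2\ge\widehat T$. For any grid point $k\le r/4$, (6) gives
$$k\|\widehat\Sigma_k\|\le\Big(k+\frac{k+r}{10}\Big)\|\Sigma\|\le\tfrac38\operatorname{tr}\Sigma<\widehat T.$$
So the selected $k$ lies in $(r/4,k_1]$. By (6), its error is at most $5C_1\|\Sigma\|\sqrt{k_1/n}$. ∎

For Theorem 2 we use two published results.

**Fact 1** (Dimension-free Bai–Yin theorem [AZ26]). Let $V$ be centered with covariance $\Gamma$, and let it satisfy Assumption 1. Put $r_\Gamma=\operatorname{tr}\Gamma/\|\Gamma\|$. For $m\ge Cr_\Gamma$ independent copies,
$$\mathbb E\Big\|\frac1m\sum_tV_tV_t^\top-\Gamma\Big\|\lesssim\|\Gamma\|\sqrt{\frac{r_\Gamma}m}+\frac1m\mathbb E\max_t\|V_t\|^2.$$

**Fact 2** (Talagrand's comparison theorem; see [Ver18, §§8.5–8.6]). Suppose Assumption 2 holds. Let $G\sim\mathcal N(0,\Sigma)$, let $\Psi$ be a seminorm, and let $u>0$. With probability at least $1-2e^{-u^2}$,
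$$\Psi(X)\lesssim\mathbb E\Psi(G)+u\sup_{\|z\|\le1}\Psi(\Sigma^{1/2}z).$$

**Proof of Theorem 2.** Assumption 1 holds with $q=6$. Condition on the calibration and put $V=X+N$. This vector is centered, with covariance $\Gamma=\Sigma+\operatorname{diag}(\mathbb EN_i^2)$. Thus $\|\Sigma\|\le\|\Gamma\|\lesssim\|\Sigma\|$ and $r_\Gamma\lesssim r$.

*Moment equivalence for $V$.* Let $i$ be calibrated. Proposition 2(a) and sub-Gaussianity give $\|N_i\|_{L^6}\lesssim\sigma_i$. The threshold has a uniform sign, so $\mathbb P\{Y_i\ne0\mid X\}\le1/2$. Cauchy–Schwarz then gives $\mathbb E[Y_i^2\mid X]\ge2\bar X_i^2$. Since $\|\bar X_i-X_i\|_{L^2}\lesssim\sigma_ie^{-cn}$, we get $\mathbb EN_i^2\ge\mathbb E\bar X_i^2\ge\sigma_i^2/4$.

Apply the Marcinkiewicz–Zygmund inequality conditionally on $X$, followed by Minkowski's inequality:
$$\|\langle V,v\rangle\|_{L^6}^2\lesssim v^\top\Sigma v+\sum_{i\text{ calibrated}}v_i^2\sigma_i^2\lesssim v^\top\Gamma v.$$

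*The largest sample.* Define $\Psi(x)=(\sum_{i:\sigma_i>0}|x_i|^3/\sigma_i)^{1/3}$. Proposition 2(a) gives $\|V\|^2\lesssim\operatorname{tr}\Sigma+\Psi(X)^3$. Clearly $\mathbb E\Psi(G)^3\lesssim\operatorname{tr}\Sigma$.

If $x=\Sigma^{1/2}z$ with $\|z\|\le1$, then $|x_i|\le\sigma_i$, so $\Psi(x)^3\le\|x\|^2\le\|\Sigma\|$. Fact 2, a union bound and integration of the tail yield
$$\mathbb E\max_t\|V_t\|^2\lesssim\operatorname{tr}\Sigma+\|\Sigma\|(\log n)^{3/2}\lesssim\|\Sigma\|\sqrt{rn}.$$

*Off-diagonal entries.* We have $\|YY^\top-VV^\top\|\le2\|V\|\|R\|+\|R\|^2$. Together with Fact 1, this gives
$$\mathbb E\Big\|\frac1m\sum_tY_tY_t^\top-\Gamma\Big\|\lesssim\|\Sigma\|\sqrt{r/n}+\sqrt{\rho\operatorname{tr}\Sigma}+\rho.$$
The matrix inside the norm has the same off-diagonal part as $\overline\Sigma-\Sigma$. Deleting a diagonal at most doubles the operator norm.

*Diagonal entries.* By (5) and Proposition 2(b),
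$$\mathbb E\max_i|\overline\Sigma_{ii}-\sigma_i^2|\le\Big(\frac1m\sum_iy_i^2\Big)^{1/2}+2\sqrt{\rho\|\Sigma\|}\lesssim(\|\Sigma\|+\rho)\sqrt{r/n}+\sqrt{\rho\|\Sigma\|}.$$
Add the two bounds and average over the calibration, using $\mathbb E\rho\le\|\Sigma\|/n$. ∎

### B.3 Lower bounds

We use the Bretagnolle–Huber inequality in the following form. A test between two laws with both error probabilities at most $\delta$ requires KL divergence at least $\log(1/(4\delta))$.

**Proof of Theorem 3.** We bound the terms separately.

*The statistical term.* This standard argument applies even without quantization. Put $d=\lfloor r_0\rfloor$ and $\lambda=5\varepsilon$. For unit $u\in\mathbb R^d$, consider the covariance $I_d+\lambda uu^\top$, padded with zeros. Its Gaussian law has divergence at most $\lambda^2/4$ from that of $I_d$. An accurate protocol distinguishes the two, so $n\gtrsim\log(1/\delta)/\varepsilon^2$.

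For large $d$, choose $e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. The corresponding covariances have norm at most $2$ and are more than $4\varepsilon$ apart. Fano's inequality gives $n\gtrsim d/\varepsilon^2$. Bounded $d$ is covered by the two-point bound.

*A counting observation.* Fix the seed and all entries outside coordinate $i$. By induction on the order of the comparisons, the $n$ bits of coordinate $i$ determine the entire transcript. So the output takes at most $2^n$ values as the entries of coordinate $i$ vary.

*Dependence on $\Lambda$.* Let $X_t=\sigma G_te_1$, with $G_t$ standard normal and $\sigma^2$ uniform on $\{2^h:0\le h\le\lfloor\log_2\Lambda\rfloor\}$. Condition on the seed and on $(G_t)$. Each output is accurate for at most one value of $\sigma$. Hence $2^n\ge\frac78\log_2\Lambda$.

*Dependence on $p$.* Let $p\ge256$ and $L=\lfloor\log_{16}p\rfloor$. Draw independent $v_1,\dots,v_p$ with
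$$\mathbb P\{v_i=4^{-h}\}=\frac{16^h}{pL}\qquad(1\le h\le L),$$
and $v_i=0$ otherwise. These probabilities sum to at most $16/(15L)<1$. Let $X_t=G_tv$, so that $\Sigma=vv^\top$.

We have $\mathbb E\|v\|^2=1$ and $\operatorname{Var}\|v\|^2\le1/(15L)$. With probability at least $\frac{13}{15}\cdot\frac78>\frac12$, therefore, $\|v\|^2\in[\frac12,2]$ and the protocol is accurate. Call this event $\mathcal E$.

Let $\hat v$ minimize $\|\widehat\Sigma-uu^\top\|$ over entrywise nonnegative $u$. On $\mathcal E$,
$$2\varepsilon\|v\|^2\ge\|\hat v\hat v^\top-vv^\top\|\ge\tfrac12\|\hat v+v\|\|\hat v-v\|\ge\tfrac12\|v\|\|\hat v-v\|.$$
Define $M=\sum_iv_i^2\,\mathbf 1\{|\hat v_i-v_i|\le v_i/2\}$. On $\mathcal E$,
$$M\ge\|v\|^2-4\|\hat v-v\|^2\ge(1-64\varepsilon^2)\|v\|^2\ge1/4.$$
So $\mathbb EM\ge1/8$.

Now condition on the seed, on $(G_t)$ and on all $v_j$ with $j\ne i$. The estimate $\hat v_i$ takes at most $2^n$ values, and the intervals $4^{-h}[\frac12,\frac32]$ are disjoint. So at most $2^n$ levels contribute to the $i$-th term of $\mathbb EM$, each by $1/(pL)$. Hence $\mathbb EM\le2^n/L$, which gives $n\ge\log_2L-3$.

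Combining the three bounds proves (1). ∎

**Proof of Theorem 4.** Put $d=\lfloor r_0/4\rfloor$, $L=\lfloor\log_{16}(p/r_0)\rfloor$ and $\lambda=8\varepsilon$. Then $\lambda\sqrt d\le1/4$.

*A rarely probed scale.* For $1\le h\le L$, let $n_{ih}$ be the expected number of thresholds of coordinate $i$ with $|\tau|\in[4^{-h},2\cdot4^{-h}]$. These windows are disjoint. So for some $h$, the average of $n_{ih}$ over $i>d$ is at most $n/L$.

Set $s=4^{-h}$ and $D=d/s^2\le p/4$. Let $\mathcal I$ consist of the $D$ indices $i>d$ with the smallest $n_{ih}$. Their average is also at most $n/L$.

*The distributions.* Fix $\omega\in\{\pm1\}^{\mathcal I\times[d]}$. The first $d$ coordinates of $X$ form a uniform sign vector $\eta$. Given $\eta$, independently for $i\in\mathcal I$, draw a uniform sign $\xi_i$ and a bit $b_i\in\{0,1\}$ with
$$\mathbb P\{b_i=1\mid\eta,\xi_i\}=\frac12+\frac{\lambda\xi_i\langle\omega_i,\eta\rangle}{\sqrt d}\in\Big[\frac14,\frac34\Big].$$
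Set $X_i=s\xi_i(1+b_i)$. All remaining coordinates are zero.

Then $X_{\mathcal I}=A\eta+\zeta$, where $A=s\lambda\omega/\sqrt d$ and $\|A\|\le\|A\|_F=\lambda\sqrt d\le1/4$. Given $\eta$, the $\zeta_i$ are independent, centered and bounded by $3s$, with variances in $[2s^2,\frac52s^2]$.

Every linear form of $X$ can be written as $\langle\eta,u\rangle+\langle\zeta,u'\rangle$. Its variance is at least $\|u\|^2+2s^2\|u'\|^2$, and its $\psi_2$ norm is $O(\|u\|+s\|u'\|)$. So Assumption 2 holds with an absolute $K$. Moreover,
$$1\le\|\Sigma\|\le1+\|A\|^2+\tfrac52s^2\le2,\qquad\operatorname{tr}\Sigma=\tfrac72d\le r_0.$$

*Reduction to testing.* The matrix $A$ is a block of $\Sigma$ with $d$ columns. An accurate output estimates it with squared Frobenius error at most $4d\varepsilon^2$. Taking signs recovers all but a fraction $4\varepsilon^2/\lambda^2=1/16$ of $\omega$. For uniform $\omega$, the expected fraction of wrong signs is thus at most $1/16+\delta\le3/16$.

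To test $\omega_{ij}$, reveal the seed, the other entries of $\omega$, all copies of $\eta$ and $\xi_i$, and all other coordinates of the data. A comparison on coordinate $i$ depends on $b_i$ only if $|\tau|\in[s,2s]$. Flipping $\omega_{ij}$ changes the mean of $b_i$ by $2\lambda/\sqrt d$. The divergence between the two hypotheses is therefore at most $22\lambda^2n_{ih}/d$.

Pinsker's and Jensen's inequalities now give
$$\frac3{16}\ge\frac12\Big(1-\sqrt{\frac{11\lambda^2n}{dL}}\Big).$$
Hence $n\gtrsim dL/\varepsilon^2$. ∎

**Proof of Theorem 5.** Put $L=\lfloor\log_4(1/\varepsilon)\rfloor$ and $\lambda=6\varepsilon$. For $b\in\{0,1\}$, let $P_b$ be the symmetric law with
$$P_b\{|X|=2^h\}=\frac{16^{-h}+b\lambda4^{-h}}L\qquad(1\le h\le L),$$
and $|X|=1$ otherwise. Both variances lie in $[1,2]$, and both fourth moments are at most $10$. The variances differ by at least $3\lambda/4>4\varepsilon$. So an accurate protocol distinguishes $P_0$ from $P_1$.

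A threshold in $(-1,1]$ produces a fair bit under both laws. For any other threshold, the passing event is empty, or equals $\{X\ge2^h\}$ or $\{X\le-2^h\}$ for some $1\le h\le L$. In the nonempty case, its $P_0$-probability lies in $[16^{-h}/(2L),1/2]$. Its $P_1$-probability differs from this by at most $2\lambda4^{-h}/(3L)$.

Bounding KL by $\chi^2$, each bit contributes divergence at most $2\lambda^2/L$, whatever the past. The chain rule gives $2n\lambda^2/L\ge\log(1/(4\delta))$, which is the claim. ∎
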